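# One Second-order Coreset for an Entire Training Run: Tight Bounds for Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods train on small weighted subsets of the data, and re-select them often in order to follow the full-data run. We determine how many examples this takes. For any smooth convex losses in $d$ dimensions, one fixed coreset of $O(d\log T/\epsilon)$ examples reproduces all $T$ iterates of gradient descent to relative error $\epsilon$, whatever the size or conditioning of the dataset. The coreset matches Hessian-preconditioned gradients at $O(\log T/\epsilon)$ points. We prove that this size is optimal in $d$, $T$ and $\epsilon$ simultaneously, for horizons from polynomial in $d/\epsilon$ to doubly exponential in $d^{1/4}$. The lower bound holds even if the subset is re-selected at every step and only the final model has to be reproduced. For over-parameterized models, an effective dimension replaces $d$. Second-order optimizers are exponentially harder to follow: at condition number $\kappa$, the optimal size of a fixed coreset for the Newton flow is $\Theta(d\sqrt\kappa/\epsilon)$.

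## 1 Introduction

A subset can stand in for a dataset if training on it gives the same model. Matching the training loss is not enough, because models with equal loss may behave differently on new inputs, and the optimization path decides which of them is returned. Gradient-based selection methods therefore try to preserve the path itself.

AdaCore (Pooladzandi et al., 2022) selects subsets that match the gradient preconditioned with the Hessian. Its authors argue that such subsets stay accurate over more updates and give training dynamics close to those of the full data. They also propose a single subset for convex problems. Their theorems, however, assume a small matching error at every iteration, and do not bound the size of a subset that achieves it. Matching every gradient exactly takes up to $dT+1$ examples, by Carathéodory's theorem, which for a long run is the whole dataset.

This leaves three questions. How many examples does a training run need? Does re-selection reduce that number? Does the answer depend on the optimizer?

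We first show that $O(d\log T/\epsilon)$ fixed examples suffice for gradient descent (Theorem 4.1). We assume only convexity and smoothness, and the loss need not have a minimizer. The selection rule, which we call AnchorCore, is a form of preconditioned gradient matching. It confirms the intuition behind AdaCore: at step $t$, a second-order coreset of $d+2$ examples can serve for the next $\Omega(\epsilon t)$ steps. We extend the guarantee to mini-batch SGD and to over-parameterized convex models.

Next, we construct datasets of $\Omega(d\log T/\epsilon)$ examples on which any scheme must use more than half of the data to recover the final model (Theorem 5.1). The scheme may know the whole dataset and change its weights at every step. Hence, in the worst case, re-selection saves at most a constant factor in data. The same theorem shows that the output of a very long run can depend on $\exp(\Omega(d^{1/4}))$ examples, whereas $d+1$ examples always preserve an $\ell_2$-regularized minimizer.

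Finally, we prove matching upper and lower bounds of order $d\sqrt\kappa/\epsilon$ for the Newton flow (Theorems 4.4 and 5.2).

## 2 Related Work

CRAIG (Mirzasoleiman et al., 2020) and GradMatch (Killamsetty et al., 2021) match gradients. AdaCore and CREST (Yang et al., 2023) also use curvature. Cosentino et al. (2020) match the gradient exactly with Carathéodory's theorem and re-select when a control statistic requires it. Huang et al. (2021) rebuild a local coreset whenever the iterate leaves a ball. These works study convergence of the loss or of the gradient, rather than the amount of data that the whole path requires.

Coresets that preserve the loss at every parameter need nearly linear size for logistic regression in the worst case (Munteanu et al., 2018). Hanneke et al. (2025) study the opposite extreme, where only the empirical risk minimizer matters. Trajectory matching (Cazenavette et al., 2022) lies between the two. Closest to our goal, Inane et al. (2026) call a subset faithful if it reproduces the law of the trained model. For Langevin dynamics, they bound the error of a given subset by its accumulated gradient discrepancy. We borrow their term and ask how small a faithful subset can be.

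Several of our tools are classical. Lemmas A.1 and A.2 adapt the error analysis of the implicit Euler method (Nochetto et al., 2000) and an energy inequality for gradient flows (Brezis, 1973) to discrete runs on two different objectives. Wu et al. (2025) compare gradient descent with a single proximal step, to relative error $1/\sqrt2$. Lemma A.4 is a discrepancy walk in the style of Beck & Fiala (1981) and Bansal et al. (2022). Lemma B.1 is related to snowflake embeddings (Kahane, 1981; Assouad, 1983). The grid in Theorem 4.4 resembles those used for regularization paths (Mairal & Yu, 2012).

## 3 Background and Problem Setting

Let $l_1,\dots,l_n:\mathbb R^d\to\mathbb R$ be the losses of the training examples, and let $\mathcal L=\frac1n\sum_i l_i$. Unless stated otherwise, each $l_i$ is convex and $\beta$-smooth. A shared regularizer is counted as part of every $l_i$.

A *coreset* is a probability vector $\gamma\in\mathbb R^n$, and its size is its number of nonzero entries. Its loss $\mathcal L_\gamma=\sum_i\gamma_il_i$ is again convex and $\beta$-smooth. For a learning rate $0<\eta\le1/\beta$ and a common start $u_0=w_0$, we compare

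$$w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)\qquad\text{and}\qquad u_{t+1}=u_t-\eta\nabla\mathcal L_\gamma(u_t).\tag{1}$$

Under *re-selection*, $\gamma$ may depend on $t$. We call the coreset run **$\epsilon$-faithful** if

$$\|u_t-w_t\|\le\epsilon\,\|w_t-w_0\|\qquad\text{for all }t\le T.\tag{2}$$

This controls every prediction that is Lipschitz in the parameters, on every input and at every stopping time. Throughout, $T\ge2$ and $0<\epsilon\le1$.

The *Newton flow* $\dot w=-\nabla^2\mathcal L(w)^{-1}\nabla\mathcal L(w)$ is the small-step limit of Newton's method. For results about it, we assume instead that each $l_i$ is $C^2$ and $\alpha$-strongly convex and that $\mathcal L$ is $\beta$-smooth. We write $\kappa=\beta/\alpha$, and $w_*$ for the minimizer.

## 4 AnchorCore: One Second-order Coreset

We first show why gradient information at the current iterate is insufficient. We then give the selection rule and its guarantees.

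### 4.1 Why First-order Matching Is Not Enough

Take $l_1=w^2/2$, $l_2=w$ and $l_3=-w$, with $\eta=1$ and $w_0=1$. Weights on the last two examples can match the full gradient $w/3$ exactly, but six steps on such a coreset send $w$ to $-w$. A run that matches the gradient exactly every six steps can therefore oscillate forever, while the full run converges to $0$.

Random subsets also fail. Let $\mathcal L=(w-1)^2/(2T)$ and $w_0=0$, with half of the losses equal to $\mathcal L+w$ and half to $\mathcal L-w$. A sample whose loss is $\mathcal L+bw$ has relative error exactly $T|b|$. For $k$ random examples, $|b|$ is typically of order $k^{-1/2}$.

### 4.2 Second-order Coresets at Anchors

Put $\theta=\epsilon/5$, and divide the run into blocks with endpoints

$$t_0=0,\qquad t_j=\min\{T,\ t_{j-1}+\max(1,\lfloor\theta t_{j-1}\rfloor)\}.$$

Let $m$ be the first index with $t_m=T$. Since $t_1=1$ and $t_j\ge(1+\theta/2)t_{j-1}$ for $j<m$, we have

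$$m\le 2+15\,\epsilon^{-1}\ln T.$$

Let $\tau_j=\eta(t_j-t_{j-1})$. A block is *short* if it has one step and *long* otherwise. The *anchors* are $x_0=w_0$ and

$$x_j=x_{j-1}-\tau_j\nabla\mathcal L(y_j),\qquad y_j=\begin{cases}x_{j-1}&\text{in a short block,}\\ x_j&\text{in a long block.}\end{cases}\tag{3}$$

In a long block, $x_j$ is thus the unique minimizer of $\mathcal L(x)+\|x-x_{j-1}\|^2/(2\tau_j)$. Define the curvature of a coreset along a long block by

$$c_j(\gamma)=\langle\nabla\mathcal L_\gamma(x_j)-\nabla\mathcal L_\gamma(x_{j-1}),\,x_j-x_{j-1}\rangle,$$

and put $c_j(\gamma)=0$ for short blocks. Write $c_j$ for its value on the full data. In every block, AnchorCore requires

$$\nabla\mathcal L_\gamma(y_j)=\nabla\mathcal L(y_j),\qquad c_j(\gamma)=c_j.\tag{4}$$

These are second-order conditions. For $C^2$ losses, let $\mathbf g,\mathbf g_\gamma$ be the two gradients at $x_{j-1}$, and let $\bar{\mathbf H},\bar{\mathbf H}_\gamma$ be the two Hessians averaged over the segment $[x_{j-1},x_j]$. In a long block, the first equation of (4) is equivalent to

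$$(\bar{\mathbf H}_\gamma+\tau_j^{-1}I)^{-1}\mathbf g_\gamma=(\bar{\mathbf H}+\tau_j^{-1}I)^{-1}\mathbf g.$$

This differs from the AdaCore criterion in three ways. The subset is preconditioned as a whole, the Hessian is averaged over the coming step, and the damping decreases as training proceeds.

### 4.3 Over-parameterized Models

When $d$ is large, we match exactly only in the directions of high curvature. Suppose that $l_i\ge0$, and that there are positive semidefinite matrices $A_i$ with

$$l_i(w+h)\le l_i(w)+\langle\nabla l_i(w),h\rangle+\tfrac12h^\top A_ih\qquad\text{for all }w,h.\tag{5}$$

For logistic regression on features $\phi_i$, one can take $A_i=\phi_i\phi_i^\top/4$. With $A=\frac1n\sum_iA_i$, define

$$d_{\rm eff}=\operatorname{tr}\Big[A\big(A+\tfrac1{\eta T}I\big)^{-1}\Big],\qquad B^2=\inf_w\big\{\|w-w_0\|^2+2\eta T\mathcal L(w)\big\}.$$

If some model has zero loss, then $B$ is at most its distance from $w_0$.

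### 4.4 Extracting the Coreset

The conditions (4) form at most $(d+1)m$ linear equations in $\gamma$, and the uniform weights satisfy them. By Carathéodory's theorem, so does a probability vector with at most $(d+1)m+1$ nonzero entries. To find it, we repeatedly move along a null vector of the system until a weight vanishes. For over-parameterized models, Lemma A.4 chooses these moves so that the error in the unmatched directions stays small.

Computing the anchors uses the full data. Our results concern how much data a run needs, and do not by themselves give a speedup for a single run.

### 4.5 Trajectory Analysis

**Gradient descent.** Our main upper bound is the following.

**Theorem 4.1.** *Every coreset satisfying (4) in all blocks is $\epsilon$-faithful. In particular, there is an $\epsilon$-faithful coreset of size at most*

$$(d+1)\left(2+15\,\epsilon^{-1}\ln T\right)+1.$$

**Corollary 4.2.**

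1. *For every $k\ge d+2$, there is an $\epsilon$-faithful run that uses $O(1+\frac{d\log T}{k\epsilon})$ successive coresets of size at most $k$.*
2. *If every $l_i$ is $\alpha$-strongly convex, one coreset of size $O(\frac d\epsilon\log\frac2{\eta\alpha\epsilon})$ satisfies (2) for all $t\ge0$.*
3. *Let $\eta\le1/(2\beta)$ and $\sigma^2=\max_j\frac1n\sum_i\|\nabla l_i(y_j)-\nabla\mathcal L(y_j)\|^2$. There is a coreset $\gamma$ of size $O(d\log T/\epsilon)$ on which SGD, with mini-batches of $b$ independent draws from $\gamma$, satisfies*
$$\big(\mathbb E\|u_t-w_t\|^2\big)^{1/2}\le\epsilon\|w_t-w_0\|+\eta\sigma\sqrt{2t/b}\qquad\text{for all }t\le T.$$

**Over-parameterized case.** The next bound does not depend on $d$.

**Theorem 4.3.** *Under the assumptions of Section 4.3, there is a coreset of size $O\big((1+d_{\rm eff})(\epsilon^{-1}\log T+\epsilon^{-2})\big)$ with*
$$\|u_t-w_t\|\le\epsilon\|w_t-w_0\|+\epsilon B\qquad\text{for all }t\le T.$$

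**Newton flow.** Let $w(t)$ and $u(t)$ be the Newton flows of $\mathcal L$ and $\mathcal L_\gamma$ from $w_0$.

**Theorem 4.4.** *There is a coreset of size $O(d\sqrt\kappa/\epsilon)$ with $\sup_{t\ge0}\|u(t)-w(t)\|\le\epsilon\|w_*-w_0\|$.*

Appendix A proves the results on gradient descent, and Appendix C proves Theorem 4.4.

## 5 Lower Bounds

### 5.1 Gradient Descent

**Theorem 5.1.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\epsilon\le1/210$, $T\ge(d/\epsilon)^6$ and $\eta=1/\beta$. There are a starting point and*

$$n\ \ge\ c\,\frac d\epsilon\,\min\big\{\log T,\ \exp(c\,d^{1/4})\big\}$$

*convex $\beta$-smooth losses on $\mathbb R^d$ such that every sequence of coresets $\gamma_0,\dots,\gamma_{T-1}$ that uses at most $n/2$ distinct examples gives*
$$\|u_T-w_T\|>\epsilon\|w_T-w_0\|.$$

Hence Theorem 4.1 and Corollary 4.2(1) are optimal up to constant factors whenever $(d/\epsilon)^6\le T\le\exp\exp(cd^{1/4})$.

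Each loss in the construction is one squared hinge plus a shared regularizer. A hinge acts as a wall that supports the iterate during its own time window. Just behind it, the regularizer has a slightly tilted backup wall. If the example is never selected, the backup takes the load and pushes the iterate sideways, and no example can undo that drift. There are $\Omega(1/\epsilon)$ windows on each time scale, for each of $\Omega(d)$ coordinates. The proof is in Appendix B.

### 5.2 Newton Flow

**Theorem 5.2.** *Let $d\ge2$, $\kappa\ge3$ and $\epsilon\le1/100$. There is an instance on which every coreset with $\sup_t\|u(t)-w(t)\|\le\epsilon\|w_*-w_0\|$ has size $\Omega(d\sqrt\kappa/\epsilon)$.*

The instance, given in Appendix C, is a regularized linear model with a smoothed hinge loss. Each of its losses is $1$-strongly convex and $\mathrm{poly}(d\kappa/\epsilon)$-smooth. By Corollary 4.2(2), gradient descent on the same data needs only $O(\frac d\epsilon\log\frac{d\kappa}\epsilon)$ examples. The dependence on $\kappa$ therefore differs exponentially between the two optimizers.

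## 6 Conclusion

Over the range of horizons in Section 5.1, a run of gradient descent on smooth convex losses is determined by $\Theta(d\log T/\epsilon)$ examples in the worst case. One second-order coreset attains this bound, and re-selection cannot improve it. The Newton flow needs a fixed coreset of size $\Theta(d\sqrt\kappa/\epsilon)$.

Our coresets depend on the initialization and, for gradient descent, on the learning rate. The results do not cover momentum, adaptive preconditioners such as AdaHessian, or non-convex losses.

## A Proofs of the Upper Bounds for Gradient Descent

For a convex $\beta$-smooth function $G$, let $D_G(a,b)=G(a)-G(b)-\langle\nabla G(b),a-b\rangle$. We use the standard inequality (Nesterov, 2018, Theorem 2.1.5)

$$D_G(a,b)\ge\tfrac1{2\beta}\|\nabla G(a)-\nabla G(b)\|^2.\tag{6}$$

It implies that a gradient step with $\eta\le1/\beta$ is nonexpansive, and is a $(1-\eta\alpha)$-contraction if $G$ is $\alpha$-strongly convex.

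### A.1 Proof of Theorem 4.1

Let $v_t$ interpolate the anchors linearly. Thus $v_{t_j}=x_j$, and $v_{t+1}=v_t-\eta\nabla\mathcal L(y_j)$ within block $j$. We allow a different coreset $\gamma^j$ in each block, and put $\xi_j=\nabla\mathcal L_{\gamma^j}(y_j)-\nabla\mathcal L(y_j)$.

**Lemma A.1.** *For $t\le t_j$,*
$$\|u_t-v_t\|\le\Big(2\sum_{i\le j}\tau_ic_i(\gamma^i)\Big)^{1/2}+\sum_{i\le j}\tau_i\|\xi_i\|.$$

*Proof.* Consider a step $t\to t+1$ in block $i$. Write $G=\mathcal L_{\gamma^i}$, $e_t=u_t-v_t$ and $p=\nabla G(u_t)-\nabla G(y_i)$. Then $e_{t+1}=e_t-\eta p-\eta\xi_i$. Expanding the definitions gives

$$\langle p,e_t\rangle=D_G(u_t,y_i)+D_G(v_t,u_t)-D_G(v_t,y_i).$$

In a short block, $v_t=y_i$. In a long block, $v_t\in[x_{i-1},x_i]$, so convexity gives

$$D_G(v_t,x_i)\le D_G(x_{i-1},x_i)\le D_G(x_{i-1},x_i)+D_G(x_i,x_{i-1})=c_i(\gamma^i).$$

In both cases,

$$\langle p,e_t\rangle\ge D_G(u_t,y_i)-c_i(\gamma^i).\tag{7}$$

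By (6), $\eta^2\|p\|^2\le2\eta D_G(u_t,y_i)$. Therefore

$$\|e_{t+1}\|\le\big(\|e_t\|^2+2\eta c_i(\gamma^i)\big)^{1/2}+\eta\|\xi_i\|.$$

The lemma follows by induction, since $((\sqrt a+b)^2+a')^{1/2}\le\sqrt{a+a'}+b$ for $a,a',b\ge0$. ∎

**Lemma A.2.** *For every $j\ge1$, $\ 2\sum_{i\le j}\tau_ic_i\le\theta^2\|x_{j-1}-x_0\|^2$.*

*Proof.* Let $g_i=\nabla\mathcal L(x_i)$ and $s_i=\eta t_i$. We claim that every block satisfies

$$\|g_i\|\le\|g_{i-1}\|,\qquad \mathcal L(x_{i-1})-\mathcal L(x_i)\ge\tau_i\|g_i\|^2,\tag{8}$$

$$2\tau_i\big(\mathcal L(x_i)-\mathcal L(w)\big)\le\|x_{i-1}-w\|^2-\|x_i-w\|^2-\tau_i^2\|g_i\|^2\quad\text{for all }w.\tag{9}$$

In a long block, $x_{i-1}=x_i+\tau_ig_i$, so

$$0\le c_i=\tau_i\langle g_{i-1}-g_i,g_i\rangle\le\tfrac{\tau_i}2\big(\|g_{i-1}\|^2-\|g_i\|^2\big).\tag{10}$$

This gives the first inequality of (8). The other two follow from $\mathcal L(w)\ge\mathcal L(x_i)+\langle g_i,w-x_i\rangle$.

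In a short block, the first inequality is nonexpansiveness applied to $x_{i-1}$ and $x_i$. By (6),

$$\mathcal L(x_{i-1})-\mathcal L(x_i)\ge\eta\langle g_i,g_{i-1}\rangle+\tfrac\eta2\|g_i-g_{i-1}\|^2=\tfrac\eta2\big(\|g_{i-1}\|^2+\|g_i\|^2\big).$$

This gives the second. It also gives (9), when combined with the convexity bound

$$2\eta\big(\mathcal L(x_{i-1})-\mathcal L(w)\big)\le\|x_{i-1}-w\|^2-\|x_i-w\|^2+\eta^2\|g_{i-1}\|^2.$$

Now sum (9) over $i\le k$ with $w=x_k$. By (8),

$$\sum_{i\le k}\tau_i\big(\mathcal L(x_i)-\mathcal L(x_k)\big)=\sum_{i\le k}s_{i-1}\big(\mathcal L(x_{i-1})-\mathcal L(x_i)\big)\ge\sum_{i\le k}s_{i-1}\tau_i\|g_i\|^2.$$

Hence $\sum_{i\le k}(s_i^2-s_{i-1}^2)\|g_i\|^2\le\|x_k-x_0\|^2$. Long blocks have $\tau_i\le\theta s_{i-1}$. So (10), (8) and summation by parts give

$$2\sum_{i\le j}\tau_ic_i\le\theta^2\sum_{i\le j}s_{i-1}^2\big(\|g_{i-1}\|^2-\|g_i\|^2\big)\le\theta^2\sum_{i\le j-1}(s_i^2-s_{i-1}^2)\|g_i\|^2.$$

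Taking $k=j-1$ finishes the proof. ∎

**Proposition A.3.** *If $c_j(\gamma^j)=c_j$ for every $j$, then for all $t\le T$,*
$$\|u_t-w_t\|\le\epsilon\|w_t-w_0\|+\sum_j\tau_j\|\xi_j\|.$$

*Proof.* Let $t_{j-1}<t\le t_j$ and $X=\max_{i<j}\|x_i-x_0\|$. The two lemmas, applied to the uniform weights, give $\|w_r-v_r\|\le\theta X$ for all $r\le t$.

The short-block proof of (8) and (9) applies to every step of the full run. With $w=w_t$, it shows that $\|w_r-w_t\|$ is nonincreasing in $r\le t$. Hence $\|w_r-w_0\|\le2\|w_t-w_0\|$ for $r\le t$, and $X\le2\|w_t-w_0\|+\theta X$. It follows that

$$2\theta X\le\frac{4\theta}{1-\theta}\|w_t-w_0\|\le\epsilon\|w_t-w_0\|.\tag{11}$$

The lemmas also give $\|u_t-v_t\|\le\theta X+\sum_j\tau_j\|\xi_j\|$. The triangle inequality completes the proof. ∎

Under (4), every $\xi_j$ vanishes. Together with the count in Section 4.4, this proves Theorem 4.1.

### A.2 Proof of Corollary 4.2

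(1) One coreset of size $k$ can satisfy (4) in $\lfloor(k-1)/(d+1)\rfloor$ consecutive blocks. Apply Proposition A.3.

(2) Take $T=\lceil\ln(4/\epsilon)/(\eta\alpha)\rceil$, and add the $d$ equations $\nabla\mathcal L_\gamma(w_*)=0$. For $t\ge T$, both runs are within $\frac\epsilon4\|w_*-w_0\|$ of $w_*$. This implies (2).

(3) Add one equation per block, so that $\sum_i\gamma_i\|\nabla l_i(y_j)-\nabla\mathcal L(y_j)\|^2$ equals its full-data value. Let $\hat p$ be the mini-batch gradient at $u_t$ minus $\nabla\mathcal L(y_j)$. Adding and subtracting the mini-batch gradient at $y_j$, and applying (6) to each $l_i$, gives

$$\mathbb E\big[\|\hat p\|^2\mid u_t\big]\le4\beta D_{\mathcal L_\gamma}(u_t,y_j)+2\sigma^2/b.$$

By (7) and $\eta\le1/(2\beta)$, we get $\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2+2\eta c_j+2\eta^2\sigma^2/b$. Lemma A.2 then gives $(\mathbb E\|e_t\|^2)^{1/2}\le\theta X+\eta\sigma\sqrt{2t/b}$. Conclude with $\|w_t-v_t\|\le\theta X$ and (11). ∎

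### A.3 Proof of Theorem 4.3

**Lemma A.4.** *Let $b_1,\dots,b_n\in\mathbb R^N$, let $a_1,\dots,a_n$ be Euclidean vectors, and let $\bar\rho=\frac1n\sum_i\|a_i\|$. For every integer $k\ge1$, there is a probability vector $\gamma$ with at most $k+2N+8$ nonzero entries such that*

$$\sum_i\big(\gamma_i-\tfrac1n\big)b_i=0,\qquad\Big\|\sum_i\big(\gamma_i-\tfrac1n\big)a_i\Big\|\le\bar\rho\sqrt{8/k}.$$

*Proof.* If $\bar\rho=0$, this is Carathéodory's theorem. Otherwise let $\rho_i=(\|a_i\|+\bar\rho)/2$ and $\hat a_i=a_i/\rho_i$, so that $\|\hat a_i\|\le2$. Use the variables $p_i=\gamma_i\rho_i/\bar\rho$. The uniform weights give a probability vector $p^0$, from which we start. Let $E=\sum_i(p_i-p_i^0)\hat a_i$, and call $i$ *live* if $0<p_i<1/k$.

Suppose that there are $\ell>2(N+4)$ live indices. Consider the vectors $h$ supported on them with

$$\sum_i\frac{h_ib_i}{\rho_i}=0,\qquad\sum_i\frac{h_i}{\rho_i}=\sum_ih_i=\langle h,p\rangle=\Big\langle\sum_ih_i\hat a_i,E\Big\rangle=0.$$

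They form a space of dimension greater than $\ell/2$. Over an orthonormal basis of this space, the values $\|\sum_ih_i\hat a_i\|^2$ sum to at most $4\ell$. So some unit vector $h$ has value at most $8$.

Replace $p$ by $p+sh$, increasing $s$ until some index stops being live. This raises $\|p\|^2$ by $s^2$, and $\|E\|^2$ by at most $8s^2$. Repeat until at most $2N+8$ indices are live.

Every coordinate that moved ends in $[0,1/k]$, and $\sum_ip_i=1$ throughout. So the total increase of $\|p\|^2$ is at most $1/k$, and $\|E\|^2\le8/k$. At most $k$ coordinates are $1/k$ or larger. Finally, $\sum_i(\gamma_i-\frac1n)a_i=\bar\rho E$. ∎

*Proof of Theorem 4.3.* Let $r$ be the number of eigenvalues of $A$ that are at least $1/(\eta T)$. Let $P$ project onto the span of the remaining eigenvectors, and put $\Lambda=\operatorname{tr}(PA)$. Then $r+\eta T\Lambda\le2d_{\rm eff}$.

We apply Lemma A.4. Let $b_i$ list, for every block, the vector $(I-P)\nabla l_i(y_j)$ and the coefficient of $\gamma_i$ in $c_j(\gamma)$. Thus $N=(r+1)m$. Let $a_i=(\sqrt{\tau_j}\,P\nabla l_i(y_j))_{j\le m}$.

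Since $l_i\ge0$, (5) gives $\langle\nabla l_i(w),h\rangle^2\le2l_i(w)\,h^\top A_ih$. Hence $\|P\nabla l_i(w)\|^2\le2l_i(w)\operatorname{tr}(PA_i)$, and by Cauchy–Schwarz,

$$\bar\rho^2\le2\Lambda\sum_j\tau_j\mathcal L(y_j).$$

Summing (9) gives $\sum_j\tau_j\mathcal L(x_j)\le B^2/2$. Smoothness and nonnegativity give $\mathcal L(x_0)\le2\mathcal L(w)+\beta\|x_0-w\|^2$ for all $w$, so $\eta\mathcal L(x_0)\le B^2$. A short block $j\ge2$ has $\tau_j\mathcal L(y_j)\le\tau_{j-1}\mathcal L(x_{j-1})$. Together these give $\sum_j\tau_j\mathcal L(y_j)\le2B^2$, and so $\bar\rho^2\le4\Lambda B^2$.

The resulting coreset has $c_j(\gamma)=c_j$ and $\xi_j=P\xi_j$ for all $j$. Therefore

$$\sum_j\tau_j\|\xi_j\|\le\Big(\eta T\sum_j\tau_j\|\xi_j\|^2\Big)^{1/2}\le B\sqrt{32\,\eta T\Lambda/k}.$$

Take $k=1+\lceil32\eta T\Lambda/\epsilon^2\rceil$ and apply Proposition A.3. ∎

## B Proof of Theorem 5.1

Notation in this appendix is local. We write $a_+=\max(a,0)$, and "step $t$" means the update from time $t$ to time $t+1$. We first build a clock that passes through $J$ time scales using $O(\log^4(2J))$ coordinates. We then attach the examples to it.

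### B.1 A Low-dimensional Clock

**Lemma B.1.** *There are vectors $a_1,\dots,a_J$ in dimension $O(\log^3(2J))$ with the following property. Put $X_0=0$, $X_k=a_1+\dots+a_k$ and $r_i(x)=\langle a_i,X_i-x\rangle$. Then $r_i(X_k)$ is within $0.1$ of $3$ if $k\le i-2$, of $2$ if $k=i-1$, and of $-1$ if $k\ge i+1$.*

*Proof.* Let $L=\lceil\log_2(J+1)\rceil$, and take the orthonormal Haar basis of $\mathbb R^{2^L}$. Define a linear map $\Pi$ as follows. The constant basis vector goes to a coordinate vector of its own. Each level $\ell=1,\dots,L$ receives $D$ further coordinates. The Haar vectors with support size $2^\ell$ go to independent uniform vectors of $\{\pm D^{-1/2}\}^D$ in those coordinates.

Let $b_i=\Pi e_i$ and $S_k=b_1+\dots+b_k$, with $S_0=0$. At level $\ell$, the vector $e_i$ has one nonzero Haar coefficient, of modulus $2^{-\ell/2}$. The vector $e_1+\dots+e_k$ has at most one, of modulus at most $2^{\ell/2}$. If both belong to the same Haar vector, $\Pi$ preserves that level's contribution to the inner product.

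Hence $\langle b_i,S_k\rangle-\mathbf 1[i\le k]$ is a sum of at most $LD$ independent symmetric terms, each of modulus at most $1/D$. By Hoeffding's inequality, its modulus exceeds $1/80$ with probability at most $2\exp(-D/(12800L))$. For a suitable $D=O(L^2)$, some outcome keeps all $4^L$ errors below $1/80$.

Set $a_i=b_i+b_{i+1}$. Then $r_i(X_k)=\langle b_i+b_{i+1},\,S_i+S_{i+1}-S_k-S_{k+1}\rangle$. Expanding this into eight inner products proves the claim. ∎

In particular, $1.9\le\|a_i\|^2\le2.1$ and $\|X_k\|^2=\sum_{i\le k}(r_i(X_0)-r_i(X_k))\le4.2k$. At a point $X_{i-1}+pa_i$ with $0\le p\le1$, we have

$$r_i=(1-p)\|a_i\|^2,\qquad r_{i'}\in[1.9,3.1]\ \ (i'>i),\qquad r_{i'}\le-0.9p\ \ (i'<i).\tag{12}$$

Let $P$ be the least integer with $Q:=8^P\ge2000J$. Take $P$ orthogonal copies of this space, called *tracks*. Deal the *phases* $j=1,\dots,J$ to the tracks cyclically, and give the $i$-th phase of a track that track's $a_i$ and $r_i$. Write $a_j,r_j$ for the vector and the function of phase $j$, and put $\lambda_j=64^{-j}$.

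The next lemma says that the clock keeps time under the forces $\nu$ that the walls will exert on it.

**Lemma B.2.** *Let $0<\eta\le U\le1/2$, $x_0=0$, and*

$$x_{t+1}=x_t+\eta\sum_j\lambda_j\big(r_j(x_t)_++\nu_{j,t}\big)a_j.\tag{13}$$

*Suppose that $\nu_{j,t}\ge0$, that $\nu_{j,t}=0$ whenever $r_j(x_t)\le1/4$, and that $\sum_{t\in I}\eta\nu_{j,t}\le1.5(\eta|I|+U)$ for every interval $I$ of steps. Then:*

* *(a) $r_j(x_t)\le3.2$ and $\|x_t\|^2\le4.25J$ for all $j,t$.*
* *(b) $r_j(x_t)>1.5$ if $\eta t\le1/(32\lambda_j)$, and $r_j(x_t)\le1/4$ if $\eta t\ge2/\lambda_j$.*
* *(c) Over an interval $I$ of steps, $r_j$ changes by at most $\eta|I|+U$. If $r_j(x_t)\in[1,1.5]$ for all $t\in I$, it changes by at most $11\lambda_j(\eta|I|+U)$.*

*Proof.* Work within one track. Number its phases by $i$, with rates $\rho_i\le1/64$, so that $\rho_{i+1}=\rho_i/Q^2$. Put $n_0=0$ and $n_i=\lfloor Q/(\eta\rho_i)\rfloor$, except that $n_i=\infty$ for the last phase. Note that $\eta\rho_in_{i-1}\le1/Q$. On $[n_{i-1},n_i]$, define a comparison sequence that starts at $X_{i-1}$ and follows

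$$\bar x_{t+1}=\bar x_t+\eta\rho_i\big(r_i(\bar x_t)_++\nu_{i,t}\big)a_i.$$

We show by induction that $\bar x_t\in[X_{i-1},X_i]$ and $\|x_t-\bar x_t\|\le20i/Q\le0.01$. When this holds, each $r_{i'}$ differs by at most $0.015$ between the two points. By (12), we then have $r_{i'}(x_t)\le3.2$ for all $i'$, and $\nu_{i',t}=0$ for $i'<i$.

If $\nu_{i,t}=0$, the step multiplies $r_i(\bar x_t)$ by $1-\eta\rho_i\|a_i\|^2\in(0,1)$. Otherwise $r_i(\bar x_t)>0.23$, and the step lowers it by at most $2.1\rho_i(2.1\eta+1.5(\eta+U))<0.1$. So $\bar x_{t+1}$ stays on the segment, and

$$r_i(\bar x_t)\le\|a_i\|^2\exp\big(-1.9\,\eta\rho_i(t-n_{i-1})\big).\tag{14}$$

By (12), both sequences take a gradient step on $\frac12\sum_{i'\le i}\rho_{i'}(r_{i'})_+^2$ and then add the same vector $\eta\rho_i\nu_{i,t}a_i$. That function is convex and $1$-smooth, so the step is nonexpansive. The sequence $x_t$ also receives the terms with $i'>i$. Up to time $n_i$, their norms sum to at most

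$$2\rho_{i+1}\cdot1.5\cdot\big(3.2\,\eta n_i+1.5(\eta n_i+U)\big)\le19/Q.$$

By (14), restarting the comparison at $X_i$ at time $n_i$ adds at most $1.5e^{-1.9(Q-1)}\le1/Q$. This completes the induction.

Part (a) follows, because a track with $k\ge1$ phases contributes at most $(\sqrt{4.2k}+0.01)^2\le4.25k$ to $\|x_t\|^2$.

For (b), times outside $[n_{i-1},n_i]$ are covered by (12). Inside this interval, $\eta\rho_it\le1/32$ gives

$$r_i(\bar x_t)\ge1.9-2.1\rho_i(3.6\,\eta t+1.5U)>1.6,$$

and $\eta\rho_it\ge2$ gives $r_i(\bar x_t)<0.1$ by (14).

For (c), phase $j'$ changes $r_j$ over $I$ by at most $2.1\cdot4.7\,\lambda_{j'}(\eta|I|+U)$. Summing over all $j'$ gives the first bound. Now suppose that $r_j(x_t)\in[1,1.5]$. By (b), $\bar x_t$ lies on the segment of phase $j$, with $p\ge1-1.515/1.9>0.2$ in (12). So the earlier phases of this track have $r_{j'}(x_t)<0$ and contribute nothing. Other tracks are orthogonal. Summing over $j'\ge j$ gives the second bound. ∎

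### B.2 The Dataset

Let

$$q=\lfloor d/4\rfloor,\qquad M=\Big\lfloor\frac1{210\epsilon}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac{\log_2T}{78},\,e^{cd^{1/4}}\Big\}\Big\rfloor,\qquad n=qJM.$$

For small $c$ and large $d_0$, we have $J\ge1$, and the clock fits in $d/2$ coordinates. Define

$$\delta=\frac1{64M^2},\quad U=\frac\delta3,\quad\omega=\frac2U,\quad K=\frac6{\delta\lambda_J},\quad\vartheta=\frac1{M\sqrt J},\quad\eta=\frac2{\lambda_JT}.$$

The parameter vector is $w=(x,\ y/\sqrt{q\omega},\ z/\sqrt q)$, padded with unused coordinates. Here $x$ is the clock and $y,z\in\mathbb R^q$. We call $(y_g,z_g)$ *copy* $g$. The run starts at $x=0$, $y_g=1$, $z_g=0$.

For $k=1,\dots,M$, let $p_k=1+(2k-1)/(4M)\in(1,1.5)$, and define the affine functions

$$A_{jk}=\lambda_j\big(p_kr_j(x)-p_k^2/2\big),\qquad B_{gjk}=A_{jk}-\lambda_j(\delta+\vartheta z_g).$$

The shared regularizer and the losses are

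$$\mathcal R=\frac12\sum_j\lambda_jr_j(x)_+^2+\frac1q\sum_g\Big[y_g+\frac K2(-y_g)_+^2+\frac K2\sum_{j,k}(B_{gjk}-y_g)_+^2\Big],$$

$$l_{gjk}=\mathcal R+\frac{JMK}2\,(A_{jk}-y_g)_+^2 .$$

These losses are convex. Every hinge that involves $y$ has an argument whose gradient in $w$ has squared norm at most $2q\omega$. So every loss is $7nK\omega$-smooth. Moreover,

$$\frac{14nK\omega}{\lambda_J}\le2^{21+12J}qJM^5\le2^{13J}\frac d{\epsilon^5}\le T^{1/6}\,T^{5/6}=T.$$

Hence $\eta\le1/(7nK\omega)$. In particular, $\eta\le U$, and the losses are $(1/\eta)$-smooth. Multiplying them by a constant gives any prescribed $\beta$, with learning rate $1/\beta$ and the same iterates.

### B.3 Walls and Loads

Fix any sequence of coresets $\gamma_t$, and extend it arbitrarily beyond time $T$. Copy $g$ has three kinds of *walls*:

| Wall | Height | Stiffness |
|---|---|---|
| floor | $0$ | $K$ |
| backup $(j,k)$ | $B_{gjk}$ | $K$ |
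| example $(j,k)$ | $A_{jk}$ | $nK\gamma_{t,gjk}$ |

The *load* of a wall is its stiffness times $(\text{height}-y_g)_+$. Let $\mu_{g,t}$ be the total load in copy $g$. A step of (1) then reads

$$y_g\leftarrow y_g+\eta\omega(\mu_{g,t}-1),\qquad z_g\leftarrow z_g+\eta\vartheta\sum_{j,k}\lambda_j\cdot\big(\text{load of backup }(j,k)\big).\tag{15}$$

The clock follows (13). There, $\nu_{j,t}$ is $1/q$ times the sum over $g,k$ of $p_k$ times the loads of the two walls $(j,k)$ in copy $g$. Note that $z_g$ never decreases.

**Claim 1.** *At all times, $y_g\in[-1/K,1]$. The hypotheses of Lemma B.2 hold, and every interval $I$ of steps satisfies*

$$\Big|\sum_{t\in I}\eta\mu_{g,t}-\eta|I|\Big|\le U.\tag{16}$$

*Proof.* Suppose that the bounds on $y$ hold up to time $t$. Summing (15) gives (16) for the steps before $t$. This gives the interval bound on $\nu$, because $\nu_{j,t}\le\frac{1.5}q\sum_g\mu_{g,t}$. If $r_j\le1/4$, all walls of phase $j$ have height at most $-\lambda_j/4\le-1/K$, and so carry no load.

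Lemma B.2, with $\nu$ set to zero from step $t$ on, now gives $r_j(x_t)\le3.2$. So all heights at time $t$ are below $1$.

The total stiffness in a copy is at most $3nK\le1/(\eta\omega)$. Hence the update (15) is a nondecreasing function of $y_g$. It sends $1$ to $1-\eta\omega$. Because of the floor, it sends $-1/K$ to at least $-1/K$. The bounds therefore hold at time $t+1$. ∎

**Claim 2.** *If a wall of phase $j$ has stiffness $K$ at every step, its height never exceeds $y_g+\lambda_j\delta$.*

*Proof.* Let $\varphi_t$ be its height minus $y_g$, so that $\varphi_0<0$. Suppose that $\varphi_t\ge2/K$, and let $t'<t$ be the last time with $\varphi_{t'}<2/K$.

Step $t'$ lowers $y_g$ by at most $\eta\omega$. Each later step before $t$ has load at least $2$, and so raises $y_g$ by at least $\eta\omega$. By Lemma B.2(c), the height meanwhile rises by at most $1.5\lambda_j(\eta(t-t')+U)$. Since $1.5\lambda_j\le\omega$,

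$$\varphi_t\le\frac2K+2\eta\omega+1.5\lambda_jU\le\frac3K+\frac{\lambda_j\delta}2\le\lambda_j\delta.\qquad∎$$

### B.4 Comparing the Two Runs

**The full run.** Under uniform weights, every example wall has stiffness $K$. Claim 2 gives $y_g\ge A_{jk}-\lambda_j\delta\ge B_{gjk}$. So no backup is ever loaded, and $z$ stays at $0$. By Lemma B.2(a) and Claim 1,

$$\|w_T-w_0\|^2\le4.25J+4/\omega<2.1^2J.\tag{17}$$

**Each example has its own window.** Now consider any coreset run. Let

$$W_k=\Big[p_k-\frac1{8M},\ p_k+\frac1{8M}\Big]\subset[1,1.5].$$

By Lemma B.2(b), $r_j$ passes from above $W_k$ to below it by time $T$. Take the first time it is below $W_k$, and the last earlier time it is above. Let $I_{jk}$ be the set of steps strictly between the two. Lemma B.2(c) gives

$$\frac1{4M}\le(\eta+U)+11\lambda_j\big(\eta|I_{jk}|+U\big).$$

Since $\eta\le U\le1/(192M)$ and $\lambda_j\le1/64$, it follows that

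$$\lambda_j\big(\eta|I_{jk}|-U\big)\ge\frac1{50M}.\tag{18}$$

During $I_{jk}$, every wall other than the two walls $(j,k)$ has height at most $A_{jk}-4\lambda_j\delta$. To check this, write $A_{jk}=\frac{\lambda_j}2\big(r_j^2-(r_j-p_k)^2\big)$, which is at least $0.49\lambda_j$, and note that $4\delta\le1/16$.

* For $k'\ne k$, we have $A_{jk}-A_{jk'}\ge\frac{\lambda_j}2\cdot\frac{9-1}{64M^2}=4\lambda_j\delta$.
* For $j'<j$, Lemma B.2(b) gives $\eta t>1/(32\lambda_j)\ge2/\lambda_{j'}$. So $r_{j'}\le1/4$, and the heights are negative.
* For $j'>j$, the heights are at most $4.8\lambda_{j'}\le0.075\lambda_j$.
* The floor has height $0$.

**Unused examples cause drift.** Let $N_g\le JM$ be the number of examples of copy $g$ that are never selected. We claim that at time $T$,

$$z_g\ge\frac{N_g}{50M^2\sqrt J}.\tag{19}$$

If $\vartheta z_g>2\delta$ at time $T$, then $z_g>\sqrt J/(32M)$, which implies (19).

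Otherwise $\vartheta z_g\le2\delta$ throughout the run. Claim 2, applied to the backups, then gives $y_g\ge A_{jk}-4\lambda_j\delta$. So during $I_{jk}$, only the two walls $(j,k)$ can be loaded in copy $g$. If example $(g,j,k)$ is unused, its backup carries the entire load. By (15), (16) and (18), this backup raises $z_g$ by at least $\vartheta/(50M)$. Summing over the unused examples proves (19).

If at most $n/2$ examples are used, the average of $N_g$ is at least $JM/2$. Since the full run has $z=0$, (19) and (17) give

$$\|u_T-w_T\|\ge\Big(\frac1q\sum_gz_g^2\Big)^{1/2}\ge\frac1q\sum_gz_g\ge\frac{\sqrt J}{100M}\ge2.1\,\epsilon\sqrt J>\epsilon\|w_T-w_0\|.$$

Finally, $n=qJM$ has the size stated in Theorem 5.1, after decreasing $c$. ∎

## C Proofs for the Newton Flow

Let $G$ be $C^2$ and $\alpha$-strongly convex, and let $g=\nabla G(w_0)$. Then $\nabla G$ is a diffeomorphism of $\mathbb R^d$, and the Newton flow is determined by $\nabla G(w(t))=e^{-t}g$. Write $w_\sigma$ for the point with gradient $\sigma g$, where $\sigma\in[0,1]$. Put $\phi(\sigma)=\langle g,w_\sigma\rangle$. Strong convexity gives

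$$\alpha\|w_\sigma-w_{\sigma'}\|^2\le(\sigma-\sigma')\big(\phi(\sigma)-\phi(\sigma')\big).\tag{20}$$

In particular, the continuous function $\phi$ is nondecreasing.

### C.1 Proof of Theorem 4.4

Let $R=\|w_*-w_0\|$ and $N=\lceil2\sqrt\kappa/\epsilon\rceil$. For $G=\mathcal L$, smoothness gives $\phi(1)-\phi(0)\le\beta R^2$. Choose at most $2N+1$ nodes in $[0,1]$, including both ends, so that between consecutive nodes $\sigma$ changes by at most $1/N$ and $\phi$ by at most $\beta R^2/N$.

By Carathéodory's theorem, a coreset of size at most $d(2N+1)+1$ matches the gradient at $w_\sigma$ for every node $\sigma$. The two flows then have the same $g$. So they pass through the same point at every node, and their functions $\phi$ agree there.

Between two consecutive nodes, (20) and the monotonicity of $\phi$ keep each flow within $\sqrt\kappa R/N$ of the common point at the left node. The flows are therefore within $2\sqrt\kappa R/N\le\epsilon R$ of each other. ∎

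### C.2 Proof of Theorem 5.2

**The dataset.** Let $q=d-1$ and $K=(\kappa-1)/2\ge1$. Let $N$ be the largest odd integer that is at most $\sqrt K/(32\epsilon)$, so that $N\ge3$. Put $\delta=1/(2N)$ and $\zeta=\sqrt K/(8N)$. Then $4\epsilon\le\zeta<1$.

Choose a $C^2$ function $\psi$ with $0\le\psi''\le1$, with $\psi=0$ on $(-\infty,0]$, and with $\psi'=\delta/2$ on $[\delta,\infty)$. Let $b_i=(2i-\frac32)\delta$. Let $a_1=\frac12$, and $a_i=1$ for $i\ge2$. For $w=(x,z)\in\mathbb R\times\mathbb R^q$, $j\le q$ and $i\le N$, define

$$l_{ji}(w)=\tfrac12(x-A)^2+\tfrac12\|z\|^2+NKa_i\,\psi\Big(x-b_i+(-1)^i\sqrt{q/K}\,z_j\Big),$$

where $A=1+K(N-\frac12)\delta/2$. The flows start at the origin.

Each loss is $1$-strongly convex. At any point and for each $j$, at most one odd $i$ and one even $i$ have $\psi''\ne0$. Hence

$$\nabla^2\mathcal L\preceq I+\operatorname{diag}(2K,2,\dots,2)\preceq\kappa I.$$

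Every coreset has initial gradient $(-A,0)$. So along its flow, $\nabla_z\mathcal L_\gamma=0$. By (20), $x$ is nondecreasing in time.

**The full flow oscillates.** Let $1\le k\le N$ and $x=k/N$. If $\sqrt{q/K}\,|z_j|\le\delta/2$, then $\psi'$ equals $\delta/2$ for $i\le k$ and $0$ for $i>k$. Since $\sum_{i\le k}(-1)^ia_i=(-1)^k/2$, the unique solution of $\nabla_z\mathcal L=0$ is

$$z_j=(-1)^{k+1}\zeta/\sqrt q\qquad\text{for all }j,\tag{21}$$

which indeed has $\sqrt{q/K}\,|z_j|=\delta/4$.

By the choice of $A$, the point with $k=N$ is $w_*$. Its distance from the start is $\sqrt{1+\zeta^2}<2$. The flow visits the points with $k=1,\dots,N-1$ in order. Call these visiting times the *test times*.

**A small coreset cannot follow.** Along the flow of a coreset, $z_j$ minimizes a strictly convex function of one variable. Its sign is therefore opposite to that of the derivative at $z_j=0$, which is a positive multiple of

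$$h_j(x)=\sum_i(-1)^i\gamma_{ji}a_i\,\psi'(x-b_i).$$

Let $k_j$ be the number of selected examples with first index $j$. The function $h_j$ is monotone on each of their disjoint intervals $[b_i,b_i+\delta]$, and is constant elsewhere. Since $x$ is nondecreasing, $z_j$ changes sign at most $k_j$ times.

Group the test times into $(N-1)/2$ consecutive pairs. In all but at most $k_j$ pairs, there is a time at which $z_j$ is zero or has the sign opposite to (21). Each such time contributes at least $\zeta^2/q$ to the squared error.

Suppose that $\sum_jk_j\le q(N-1)/4$. Then the squared errors at the $N-1$ test times sum to at least $(N-1)\zeta^2/4$. At one of these times, the error is at least $\zeta/2\ge2\epsilon$, which exceeds $\epsilon\|w_*-w_0\|$. An accurate coreset must therefore have more than $q(N-1)/4=\Omega(d\sqrt\kappa/\epsilon)$ examples. ∎
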